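# Learning From Dependent Pairwise Comparisons in the BTL Model: From Resistance to Graph Unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each of $k$ judges compares every adjacent pair in a graph of $n$ items, with winning probabilities given by the Bradley-Terry-Luce (BTL) model. When all comparisons are independent, Hendrickx, Olshevsky and Saligrama showed that the local minimax error for large $k$ is governed by effective resistance and attained by weighted least squares. We ask how far this extends when the answers of one judge may depend on each other.

With arbitrary dependence, resistance is replaced by the *unfolding variance* of the graph, the largest variance of an embedding with prescribed bounds on the edge lengths. This gives the large-$k$ local minimax rate on every connected graph, up to a factor logarithmic in the dynamic range of the weights. On the two-dimensional grid with equal weights, the rate changes from $(\log n)/k$ to $n/k$. We also find the rate, to the same accuracy, when only a fraction of the judges give dependent answers.

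If every judge answers according to a ranking, the lower bound survives up to a further factor $O(\log n)$. An example built from the wave equation shows that this factor is needed, up to powers of $\log\log n$. Finally, at equal weights, the worst-case suboptimality of the standard weighted least squares and maximum likelihood estimators under dependence is $n^{4/3}$, again up to powers of $\log\log n$.

## 1. Introduction

A common way to obtain $k$ comparisons across each edge of a graph is to hand the same questionnaire to $k$ people. Different people can reasonably be treated as independent. The answers of one person usually cannot: even the requirement that they contain no cycle makes them dependent. The BTL formula prescribes the probability of each answer and says nothing about the joint distribution. We study what accuracy can be guaranteed from the formula alone.

### 1.1. Problem statement

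Let $G$ be a connected simple graph on $\{1,\dots,n\}$, $n\ge2$, with arbitrarily oriented edge set $E$ and maximum degree $d_{\max}$. Item $i$ has weight $w_i>0$, and $b=\max_{i,j}w_i/w_j$ is the dynamic range. For $e=(i,j)$ we set
$$p_e=\frac{w_i}{w_i+w_j},\qquad v_e=\frac1{p_e(1-p_e)}=\frac{w_i}{w_j}+\frac{w_j}{w_i}+2 .$$
A judge produces a vector $X\in\{0,1\}^E$, where $X_{(i,j)}=1$ if $i$ wins. We observe $k$ independent copies of $X$. Their common law $P$ is unknown and belongs to one of the following classes.

- $\mathcal P_1(w)$ contains all laws with $\mathbb EX=p$.
- $\mathcal P_\varepsilon(w)$ contains the mixtures $(1-\varepsilon)P^{\rm ind}_w+\varepsilon P'$. Here $P'\in\mathcal P_1(w)$, and $P_w^{\rm ind}\in\mathcal P_1(w)$ has independent coordinates. The usual model is $\varepsilon=0$.
- $\mathcal P_{\rm rank}(w)$ contains the laws in $\mathcal P_1(w)$ under which $X$ is always induced by a total order of the items.

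The error of an estimator $\hat W$ near $w$ is
$$\mathrm{Err}_k(\hat W,\mathcal P)=\sup\left\{\mathbb E_P\sin^2(\hat W,w'):\ \|\log w'-\log w\|_\infty\le k^{-1/3},\ P\in\mathcal P(w')\right\}.\tag{1}$$
All our results concern fixed $G,w,\varepsilon$ and sufficiently large $k$. The constants in the $O(\cdot)$ and $\Omega(\cdot)$ of our theorems are absolute. In the lower bounds, the threshold on $k$ does not depend on the estimator. The estimator may know the center $w$, and it sees which answers came from the same judge.

### 1.2. Previous work

Spectral error bounds for general graphs appear in (Shah et al., 2016). The role of resistance was identified in (Hendrickx et al., 2019). The local minimax rate was found in (Hendrickx et al., 2020), along with a weighted least squares method (WLSM) attaining it. Later guarantees on general graphs include (Chen, 2023; Han et al., 2026; Yang & Ma, 2026). All of these assume independent comparisons.

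Dependence has mostly been handled by modeling it; see the survey (Cattelan, 2012). For instance, (Hajek et al., 2014) analyze pairs extracted from Plackett-Luce rankings, where the weights determine the whole joint law.

Linear estimation under worst-case correlations is an established idea. It underlies covariance intersection (Julier & Uhlmann, 1997). It is also the subject of (Cocci & Plagborg-Møller, 2021), the work closest to our upper bound, which finds the best weighting of moments for a scalar target when only the variances are known. There the worst case ranges over all covariance matrices. Our lower bounds must realize a bad covariance by binary answers, or by rankings, with exact BTL marginals, and we show that each restriction can change the rate.

Maximum variance unfolding comes from (Weinberger & Saul, 2006). Its duality with the fastest mixing Markov process is due to (Sun et al., 2006); see also (Göring et al., 2008). We are not aware of its earlier appearance as a minimax rate for comparisons.

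### 1.3. Our contribution

Let $M\in\mathbb R^{n\times|E|}$ be the incidence matrix, so that $(M^Th)_{(i,j)}=h_i-h_j$. Let $V=\mathrm{diag}(v_e)$ and $L_V=MV^{-1}M^T$. Put $\mu_i=w_i^2/\|w\|_2^2$ and $Q=\mathrm{diag}(\mu)-\mu\mu^T$, so that
$$\|h\|_Q^2:=h^TQh=\frac12\sum_{i,j}\mu_i\mu_j(h_i-h_j)^2.\tag{2}$$
The rate of (Hendrickx et al., 2020) is $T/k$, where
$$T=\frac{\mathrm{Tr}\left[(\mathrm{diag}(w)^{-1}L_V\,\mathrm{diag}(w)^{-1})^\dagger\right]}{\|w\|_2^2}=\mathrm{Tr}(QL_V^\dagger)$$
is a weighted average of effective resistances. We define the **unfolding variance** by
$$U=\max\Big\{\frac12\sum_{i,j}\mu_i\mu_j\|x_i-x_j\|_2^2:\ \|x_i-x_j\|_2^2\le v_{(i,j)}\text{ for all }(i,j)\in E\Big\},\tag{3}$$
where the $x_i$ are points in a Euclidean space of any dimension.

To interpolate between $T$ and $U$, let $\Pi=I-\mathbf 1\mathbf 1^T/n$, and let
$$\mathcal A=\{A\in\mathbb R^{n\times|E|}:\ \mathbf 1^TA=0,\ AM^T=\Pi\}$$
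be the set of linear rules that recover a centered vector from its differences. Define
$$\rho(A,\Sigma)=\mathrm{Tr}(QA\Sigma A^T),\qquad N(A)=\max\{\rho(A,\Sigma):\ \Sigma\succeq0,\ \Sigma_{ee}\le v_e\},$$
$$\Phi_\varepsilon=\min_{A\in\mathcal A}\ \big[(1-\varepsilon)\rho(A,V)+\varepsilon N(A)\big].\tag{4}$$
Proposition 6 below shows that $\Phi_0=T$, $\Phi_1=U$, and $\Phi_\varepsilon\ge(1-\varepsilon)T+\varepsilon U$.

**Theorem 1.** *For every $G$ and $\varepsilon\in[0,1]$ there is an estimator, depending only on $G$ and $\varepsilon$, such that for every $w$,*
$$\mathrm{Err}_k(\hat W,\mathcal P_\varepsilon)\le(1+o(1))\,\frac{\Phi_\varepsilon}k .$$

**Theorem 2.** *For every $G$, $w$ and $\varepsilon\in(0,1]$, and for large enough $k$, every estimator satisfies*
$$\mathrm{Err}_k(\hat W,\mathcal P_\varepsilon)\ge\Omega\left(\frac{\Phi_\varepsilon}{k\log 2b}\right).$$
*The logarithm cannot be removed: there are trees and weights with arbitrarily large $b$ for which an estimator has $\mathrm{Err}_k(\hat W,\mathcal P_1)=O(U/(k\log 2b))$ for large $k$.*

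For bounded $b$, the minimax rate is therefore $\Phi_\varepsilon/k$. The table gives the orders of $T$ and $U$ at $w=\mathbf 1$.

| Graph | $T$ (independent) | $U$ (dependent) |
|---|---|---|
| Line | $n$ | $n^2$ |
| 2D grid | $\log n$ | $n$ |
| 3D grid | $1$ | $n^{2/3}$ |
| Hypercube | $1/\log n$ | $\log n$ |
| Complete graph | $1/n$ | $1$ |
| Bounded-degree expander | $1$ | $1$ |

On the 2D grid with equal weights, no estimator retains the resistance rate once the fraction of dependent judges is much larger than $(\log n)/n$.

One might hope that these lower bounds rely on judges with cyclic preferences. Our next two results show how little is gained by excluding them.

**Theorem 3.** *For every $G$ and $w$, and for large enough $k$, every estimator satisfies*
$$\mathrm{Err}_k(\hat W,\mathcal P_{\rm rank})\ge\Omega\left(\frac{U}{k\,\log(2b)\,\min(\log 2n,\ d_{\max}^2)}\right).$$

**Theorem 4.** *For infinitely many $n$ there are a graph and an estimator with the following two properties. At $w=\mathbf 1$, we have $U=\Omega(\log n/(\log\log n)^3)$. At every $w$, we have $\mathrm{Err}_k(\hat W,\mathcal P_{\rm rank})\le65b^4/k$ for large enough $k$.*

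Thus, for bounded $b$, transitivity is worth only a constant factor on graphs of bounded degree. Its largest possible benefit over all graphs is $(\log n)^{1-o(1)}$.

Our last result concerns the two estimators designed for independent data. By the MLE we mean the maximizer of the likelihood of the independent model.

**Theorem 5.** *Let $w=\mathbf 1$, let $\hat W$ be the WLSM or the MLE, and let $k$ be large enough. On every graph, $\mathrm{Err}_k(\hat W,\mathcal P_1)=O(n^{4/3}U/k)$. For infinitely many $n$ there is a graph with $U=O((\log\log n)^2)$ on which*
$$\mathrm{Err}_k(\hat W,\mathcal P_{\rm rank})=\Omega(n^{4/3}/k).$$

In this example the population is simply split evenly between one ranking and its reverse.

## 2. Our approach

Let $F_e$ be the observed frequency of $X_e=1$. Let $Y_e=\log(F_e/(1-F_e))$, computed after truncating $F_e$ to $[1/(2k),1-1/(2k)]$. Any $A\in\mathcal A$ gives an estimator $\log\hat W=AY$.

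The estimator of Theorem 1 has three steps.

1. From the first $\lceil\sqrt k\rceil$ judges, compute a pilot estimate $\tilde W$ by unweighted least squares.
2. Find a minimizer $A$ in Eq. (4), with $\tilde W$ in place of $w$. This is a convex problem.
3. Compute $Y$ from the remaining judges and output $\hat W=\exp(AY)$.

When $\varepsilon=1$, the last step can be taken to be weighted least squares, with edge weights equal to the dual variables of Eq. (3).

For the lower bounds, we show that a class of laws which defeats every linear rule defeats every estimator. It then remains to construct, for each $A$, a population of judges on which $A$ performs badly.

## 3. Conclusions

Independence across edges is essential to the resistance rate. Without it, the same BTL marginals lead to the unfolding variance, up to the logarithmic factors stated above, even if every judge is transitive. We leave open a geometric formula for the rate that is accurate to absolute constants for all weights, or for rankings on all graphs. We also leave open the behavior for small $k$.

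## 4. Proof of Theorem 1

### 4.1. Notation

We write $\theta=\log w$ and $t=M^T\theta$, so that $2p_e-1=\tanh(t_e/2)$ and $v_e=2+2\cosh t_e$. The symbols $p,V,Q$ always refer to the center $w$, and $p(w')$ denotes the probabilities at $w'$. For a law $P$ we set
$$\Sigma_P=V\,\mathrm{Cov}_P(X)\,V .$$
The matrix $Q$ is positive definite on $\mathbf 1^\perp$. The letters $c,C$ denote positive absolute constants, and $\mathrm e$ is the base of the natural logarithm.

We use the Gauss-Markov theorem in the form
$$\min_{A\in\mathcal A}\rho(A,\Sigma)=\mathrm{Tr}\big(Q(M\Sigma^{-1}M^T)^\dagger\big)\qquad\text{for }\Sigma\succ0.\tag{5}$$
Projecting $\mathrm{diag}(w)h$ onto $w^\perp$ gives the expansion
$$\sin^2(\exp(\theta+h),\exp\theta)=\|h\|_Q^2+O_w(\|h\|_2^3),\tag{6}$$
which is locally uniform in $w$.

### 4.2. The two endpoints

**Proposition 6.** *We have $\Phi_0=T\le U=\Phi_1$ and $\Phi_\varepsilon\ge(1-\varepsilon)T+\varepsilon U$.*

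*Proof.* Eq. (5) gives $\Phi_0=T$. Since $\rho(A,V)\le N(A)$, we have $\Phi_0\le\Phi_1$.

Let $K$ be the Gram matrix of an optimal embedding in Eq. (3). Then $\Sigma=M^TKM$ is feasible in the definition of $N$, and $\rho(A,\Sigma)=\mathrm{Tr}(QK)=U$ for every $A\in\mathcal A$. Hence $\Phi_1\ge U$.

Eq. (3) is a semidefinite program on $\mathbf 1^\perp$, and both it and its dual are strictly feasible. Therefore
$$U=\min\Big\{\sum_e\gamma_ev_e:\ \gamma\ge0,\ M\Gamma M^T\succeq Q\Big\},\qquad\Gamma=\mathrm{diag}(\gamma).\tag{7}$$
For an optimal $\gamma$, the least squares rule $A=(M\Gamma M^T)^\dagger M\Gamma$ belongs to $\mathcal A$, and
$$A^TQA\preceq A^TM\Gamma M^TA=\Gamma M^T(M\Gamma M^T)^\dagger M\Gamma\preceq\Gamma .$$
Thus $N(A)\le\sum_e\gamma_ev_e=U$. The last claim follows by minimizing the two terms of Eq. (4) separately. □

At $w=\mathbf 1$, a constant $\gamma$ in Eq. (7) gives $U\le4|E|/(n\lambda_2)$, where $\lambda_2$ is the spectral gap of $MM^T$. This yields the upper bounds on $U$ in the table. The lower bounds come from the usual drawings of the line, the grids and the hypercube, and from the regular simplex of side $2$, which gives $U\ge1$ on every graph. The values of $T$ are standard resistance estimates.

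### 4.3. Linearizing the error

**Lemma 7.** *Let $g$ be a smooth map on a neighborhood of $p$, with derivative $AV$ at $p$ and with $g(p(w'))=\Pi\log w'$ for $w'$ near $w$. Suppose that, for large $k$, $\log\hat W$ equals $g(F)$ up to a multiple of $\mathbf 1$ whenever $F$ lies in this neighborhood. Then, uniformly over the $w'$ in Eq. (1) and over $P\in\mathcal P_1(w')$,*
$$k\,\mathbb E_P\sin^2(\hat W,w')=\rho(A,\Sigma_P)+o(1).$$

*Proof.* Write $p'=p(w')$. Each $kF_e$ is binomial, whatever the dependence between edges. Hence $F$ leaves any fixed neighborhood of $p$ with exponentially small probability, and $\mathbb E\|F-p'\|_2^3=O_G(k^{-3/2})$. Since $\sin^2\le1$, we may disregard the former event.

Near $p$, Taylor's theorem and Eq. (6) give
$$\sin^2(\hat W,w')=\|Dg(p')(F-p')\|_{Q(w')}^2+O_{g,w}(\|F-p'\|_2^3).$$
Take expectations, using $\mathrm{Cov}(F)=\mathrm{Cov}_P(X)/k$, $Dg(p')\to AV$ and $Q(w')\to Q$. □

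The lemma applies to $\log\hat W=AY$, uniformly over bounded sets of $A\in\mathcal A$, because the derivative of the log-odds map at $p$ is $V$.

It also applies to the WLSM and the MLE, in both cases with $A_0=L_V^\dagger MV^{-1}$. The WLSM has $g(F)-\Pi\theta=A(F)(Y-t)$, where the least squares rule $A(F)$ is smooth in $F$ and $A(p)=A_0$. The MLE is determined by $M(F-p(\hat W))=0$, and the implicit function theorem gives the derivative $L_V^\dagger M=A_0V$.

*Proof of Theorem 1.* By Hoeffding's inequality on each edge, with probability $1-o(1/k)$ the pilot satisfies $\|\Pi(\log\tilde W-\theta)\|_\infty\le k^{-1/5}$. On this event each $v_e$ and each $\mu_i$ is estimated within a factor $1+o(1)$.

By Eq. (2), the objectives in Eq. (4) at $\tilde W$ and at $w$ then agree within a factor $1+o(1)$, simultaneously for all $A$. So the selected $A$ has objective at most $(1+o(1))\Phi_\varepsilon$ at $w$. The objective is at least $\rho(A,V)$, so $A$ lies in a bounded set.

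For $P\in\mathcal P_\varepsilon(w')$, the two components of the mixture have the same mean, so their covariances mix linearly. Consequently
$$\rho(A,\Sigma_P)\le(1+o(1))\big[(1-\varepsilon)\rho(A,V)+\varepsilon N(A)\big].$$
Condition on the pilot and apply Lemma 7 to the remaining $(1-o(1))k$ judges. □

## 5. Proof of Theorem 2

### 5.1. From linear rules to all estimators

The next lemma combines the tilting argument behind efficiency bounds for moment conditions (Chamberlain, 1987) with a hypercube of alternatives, as used in (Hendrickx et al., 2020).

**Lemma 8.** *Let $\mathcal P$ be $\mathcal P_{\rm rank}$, or $\mathcal P_\varepsilon$ with $\varepsilon>0$. Suppose that for every $A\in\mathcal A$ there is $P\in\mathcal P(w)$ with $\rho(A,\Sigma_P)\ge\Lambda$. Then, for large enough $k$, every estimator has $\mathrm{Err}_k(\hat W,\mathcal P)\ge\Lambda/(256k)$.*

*Proof.* **Part 1: a single bad law.** The set $\mathcal P(w)$ is compact and convex. The function $\rho(A,\Sigma_P)$ is continuous, affine in $P\in\mathcal P(w)$, and convex in $A$. By Sion's minimax theorem, some $P^*\in\mathcal P(w)$ satisfies $\rho(A,\Sigma_{P^*})\ge\Lambda$ for all $A\in\mathcal A$.

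For the class $\mathcal P_\varepsilon$, let $P^\circ=P_w^{\rm ind}$. For the class $\mathcal P_{\rm rank}$, let $P^\circ$ be the Plackett-Luce law, which orders the items by $\theta_i$ plus independent standard Gumbel noise. This law has BTL marginals and gives positive probability to every ranking.

In both cases $\Sigma_{P^\circ}\succ0$, because for each edge the support contains two outcomes that differ only on that edge. Put $P_0=(P^*+P^\circ)/2$, $\Sigma=\Sigma_{P_0}$ and $J=M\Sigma^{-1}M^T$. Since $\Sigma\succeq\Sigma_{P^*}/2$, Eq. (5) gives $\mathrm{Tr}(QJ^\dagger)\ge\Lambda/2$.

**Part 2: moving the weights.** For $h\in\mathbf 1^\perp$, let $w_h=\exp(\theta+h)$ and
$$P_h(x)=P_0(x)\Big(1+(x-p)^TV\Sigma^{-1}V\,(p(w_h)-p)\Big).$$
Since $V\Sigma^{-1}V=\mathrm{Cov}_{P_0}(X)^{-1}$, this has total mass one and mean exactly $p(w_h)$. For small $h$ it is a probability law with the same support as $P_0$.

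In the ranking case this shows $P_h\in\mathcal P_{\rm rank}(w_h)$. In the other case $P_0\ge(1-\varepsilon/2)P_w^{\rm ind}$ pointwise. By continuity $P_h\ge(1-\varepsilon)P^{\rm ind}_{w_h}$ for small $h$, which means $P_h\in\mathcal P_\varepsilon(w_h)$.

For $h,h'$ of order $k^{-1/2}$, we have $V(p(w_h)-p(w_{h'}))=M^T(h-h')+o(k^{-1/2})$ and $P_{h'}=(1+o(1))P_0$. Therefore
$$k\,D_{KL}(P_h\|P_{h'})\le k\,\chi^2(P_h\|P_{h'})=k\,(h-h')^TJ(h-h')+o(1).\tag{8}$$

**Part 3: the hypercube.** Choose a basis $u_1,\dots,u_{n-1}$ of $\mathbf 1^\perp$ that is orthonormal for $J$ and orthogonal for $Q$. The numbers $q_r=\|u_r\|_Q^2>0$ sum to $\mathrm{Tr}(QJ^\dagger)$. Draw $z$ uniformly from $\{-1,1\}^{n-1}$ and set
$$h(z)=\frac1{4\sqrt k}\sum_rz_ru_r .$$
For large $k$, these weights lie in the neighborhood of Eq. (1).

If $z$ and $z'$ differ in one coordinate, the right side of Eq. (8) is $1/4+o(1)$. By Pinsker's inequality, the laws of the two data sets are then within total variation $1/2$. Hence any guess of $z_r$ is wrong with probability at least $1/4$.

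Given $\hat W$, let $\hat z$ minimize $|\sin(\hat W,w_{h(\hat z)})|$. The absolute sine is a metric on lines through the origin. Together with Eq. (6), this gives, for large $k$,
$$\sin^2(\hat W,w_{h(z)})\ge\frac14\sin^2(w_{h(\hat z)},w_{h(z)})\ge\frac1{32k}\sum_{r:\hat z_r\ne z_r}q_r .$$
The expectation of the right side is at least $\mathrm{Tr}(QJ^\dagger)/(128k)\ge\Lambda/(256k)$. □

### 5.2. Constructing the judges

We need two facts. The first is the positive semidefinite case of Grothendieck's inequality (see Nesterov, 1998): for $B\succeq0$,
$$\max\{\mathrm{Tr}(BZ):\ Z\succeq0,\ Z_{ee}\le1\}\le\frac\pi2\max_{y\in\{-1,1\}^E}y^TBy.\tag{9}$$
The second is the law of total variance. If a judge has type $s$ with probability $\alpha_s$, and then draws a fair sign $\sigma$, then
$$\mathrm{Cov}(X)\succeq\sum_s\alpha_s\delta_s\delta_s^T,\qquad\delta_s=\mathbb E[\sigma X\mid\text{type }s].\tag{10}$$

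*Proof of the lower bound in Theorem 2.* Fix $A\in\mathcal A$. Split the edges into the classes $E_s=\{e:2^s\le v_e<2^{s+1}\}$, $s\ge2$. Since $v_e\le b+3$, the number $S$ of nonempty classes is $O(\log2b)$.

Let $A_s$ be $A$ with the columns outside $E_s$ set to zero. Since $\sqrt N$ is a seminorm, $N(A)\le S\sum_sN(A_s)$. If $\Sigma$ is feasible for $N$, the diagonal of $V^{-1}\Sigma V^{-1}$ is at most $2^{-s}$ on $E_s$. So Eq. (9) provides a vector $y^s$, equal to $\pm1$ on $E_s$ and zero elsewhere, with
$$N(A_s)\le\frac\pi2\,2^{-s}\|AVy^s\|_Q^2 .$$

Give a judge type $s$ with probability $\alpha_s=2^{-s-1}$, and a null type with the remaining probability. A judge of type $s$ answers $X_e=(1+\sigma y_e^s)/2$ on $E_s$. A judge of any other type answers each $e\in E_s$ by an independent coin with bias $p'_e$, where
$$\alpha_s/2+(1-\alpha_s)p'_e=p_e .$$
This has a solution in $[0,1]$ because $\min(p_e,1-p_e)\ge1/v_e\ge\alpha_s$.

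The resulting law $P'$ belongs to $\mathcal P_1(w)$ and has $\delta_s=y^s/2$. By Eq. (10),
$$\rho(A,\Sigma_{P'})\ge\sum_s2^{-s-3}\|AVy^s\|_Q^2\ge\frac{N(A)}{4\pi S}.$$
Hence $P=(1-\varepsilon)P_w^{\rm ind}+\varepsilon P'$ has $\rho(A,\Sigma_P)\ge\Phi_\varepsilon/(4\pi S)$, and Lemma 8 applies. □

### 5.3. The factor $\log b$ is needed

*Proof of the second claim in Theorem 2.* Let $b=4^S$. Form a path by concatenating segments $s=1,\dots,S$. Segment $s$ has $2^{S-s+1}$ edges, and its weights alternate between $1$ and $4^{-s}$, starting and ending with $1$. Its edges satisfy $4^s\le v_e\le2\cdot4^s$.

Attach $2^{S+1}$ leaves of weight $1$ to each end of the path. Each group of leaves has $\mu$-mass at least $1/3$. Stretching the path along a line separates the two groups by at least $S2^{S+1}$, so $U=\Omega(S^24^S)$.

On a tree, $\mathcal A$ has a single element $A$, and $(AVX)_i-(AVX)_j$ is a signed sum of the $v_eX_e$ along the path from $i$ to $j$. For Bernoulli variables with means $p_e$ and $p_f$,
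$$|\mathrm{Cov}(X_e,X_f)|\le\min(p_e,1-p_e,p_f,1-p_f)\le\frac2{\max(v_e,v_f)}.$$
So for large $k$, every law in Eq. (1) has $|(\Sigma_P)_{ef}|\le3\min(v_e,v_f)$. The variance of any signed sum of the $v_eX_e$ within the main path is therefore at most
$$C\sum_{s,s'}2^{2S-s-s'}4^{\min(s,s')}=C\,4^S\sum_{s,s'}2^{-|s-s'|}=O(S4^S).$$
Adding at most two leaf edges preserves this bound. By Eq. (2), $\rho(A,\Sigma_P)=O(S4^S)=O(U/S)$, and Lemma 7 completes the proof. □

## 6. Proof of Theorem 3

The judges of Section 5.2 assign arbitrary signs to the edges, which a ranking cannot do. We have two tasks:

- to find enough sign patterns that rankings can produce on average;
- to insert these patterns into a random ranking whose marginals are exactly BTL.

### 6.1. What rankings can produce

Associate with a ranking its sign vector $2X-1\in\{-1,1\}^E$, and let $\mathcal K$ be the convex hull of these vectors. The points of $\mathcal K$ are the mean sign vectors of random rankings. Reversing the order shows that $\mathcal K=-\mathcal K$. We write $\mathrm{clip}(u)=\max(-1,\min(1,u))$, applied entrywise to vectors.

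Our basic device is the **grid ranking** of a score vector with mesh $a$. Cut the real line into intervals of length $a$ with a uniformly random shift, and order the items by the intervals containing their scores. Unless stated otherwise, break ties uniformly at random. Two items whose scores differ by $u$ are tied with probability $(1-|u|/a)_+$, and their mean sign is $\mathrm{clip}(u/a)$.

**Lemma 9.**

*(a) For every $f\in\mathbb R^n$, we have $\mathrm{clip}(M^Tf)\in\mathcal K$.*

*(b) We have $[-1,1]^E\subset(d_{\max}+1)\mathcal K$.*

*(c) Let $m:\mathbb R\to\mathbb R$ be even, bounded by $B$, $B$-Lipschitz, and supported on a compact set of measure at most $4$. If $y\in\mathcal K$, then $(m(t_e)y_e)_{e\in E}\in CB\,\mathcal K$.*

*Proof.* Part (a) is the grid ranking of $f$ with mesh $1$.

For the other parts, note that for any partition of the items, setting $y\in\mathcal K$ to zero on the edges between different parts leaves it in $\mathcal K$. Indeed, we may order the parts uniformly at random and retain the order within each part.

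For (b), any choice of signs on a matching extends to a ranking. Taking the matched pairs and the remaining singletons as parts shows that these signs, extended by zero, form a point of $\mathcal K$. By Vizing's theorem, $E$ is a disjoint union of at most $d_{\max}+1$ matchings. Convexity finishes the argument.

For (c), let $\zeta\in\{-1,1\}^n$. The vector $(\zeta_i\zeta_jy_{(i,j)})$ equals $2y'-y$, where $y'$ is $y$ set to zero between the two sign classes. It therefore lies in $3\mathcal K$. Averaging over independent random signs extends this to all $\zeta\in[-1,1]^n$.

By Cauchy-Schwarz and Plancherel, the Fourier transform of $m$ satisfies $\int|\hat m|\le C(\|m\|_2+\|m'\|_2)=O(B)$. Since $m$ is even, Fourier inversion gives
$$m(\theta_i-\theta_j)=\int\hat m(\omega)\big(\cos\omega\theta_i\cos\omega\theta_j+\sin\omega\theta_i\sin\omega\theta_j\big)\,d\omega .$$
Apply the previous paragraph to each of the two products and integrate. □

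### 6.2. Rankings with exact BTL marginals

Let $S=\lceil\log b\rceil$. For $s=0,\dots,S$, define
$$\psi_s(u)=\big(1-\big||u|-s\big|\big)_+,\qquad\Psi_s=\mathrm{diag}(\psi_s(t_e)).$$
Since $|t_e|\le S$, we have $\sum_s\Psi_s=I$.

**Lemma 10.** *For any $y^0,\dots,y^S\in\mathcal K$ there is $P\in\mathcal P_{\rm rank}(w)$ with*
$$\Sigma_P\succeq c\sum_{s=0}^S\mathrm e^s\,(\Psi_sy^s)(\Psi_sy^s)^T .$$

*Proof.* **Part 1: judges of type $s$.** Let $a$ be random, with a fixed smooth density supported in $[2,3]$. Put
$$\phi(u)=\mathbb E\,\mathrm{clip}(u/a),\qquad\lambda(u)=\mathbb E(1-|u|/a)_+ .$$
The function $\phi$ is odd and smooth, and it equals $1$ for $u\ge3$.

A judge has type $s$ with probability $\alpha_s=\eta\,\mathrm e^{-s}$, where $\eta$ is a small absolute constant. Such a judge adds to each $\theta_i$ an independent bonus, equal to $0$ or $s$ with equal probability. She then forms the grid ranking of the resulting scores with mesh $a$. She breaks ties by an independent random ranking with mean sign vector $z^s\in\mathcal K$, which she reverses if her fair sign $\sigma$ is $-1$. Thus
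$$\mathbb E[2X_e-1\mid\text{type }s,\ \sigma]=g_s(t_e)+\sigma\,\tau_s(t_e)\,z^s_e,\tag{11}$$
where
$$g_s(u)=\frac{2\phi(u)+\phi(u-s)+\phi(u+s)}4,\qquad\tau_s(u)=\frac{2\lambda(u)+\lambda(u-s)+\lambda(u+s)}4 .$$

The function $\tau_s$ is even and $\frac12$-Lipschitz, and it is at least $1/8$ on the support of $\psi_s$. On that support, $\mathrm e^s/(2+2\cosh u)$ and its derivative are bounded by $\mathrm e$ in absolute value. Therefore
$$m_s(u)=\frac{\mathrm e^s\,\psi_s(u)}{(2+2\cosh u)\,\tau_s(u)},$$
extended by zero, satisfies the assumptions of Lemma 9(c) with an absolute $B$. We may thus choose $z_e^s=c_1m_s(t_e)y_e^s$ for an absolute constant $c_1>0$.

By Eq. (11), $V\delta_s=(c_1/2)\,\mathrm e^s\Psi_sy^s$. Eq. (10) now gives the claimed covariance bound, however the remaining judges behave.

**Part 2: correcting the marginals.** The remaining judges must contribute $r(t_e)$ to the mean sign on edge $e$, where
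$$r(u)=\tanh(u/2)-\sum_s\alpha_sg_s(u).$$
We claim that the odd function $r$ is concave on $[0,\infty)$. For $u\ge0$,
$$-\frac{d^2}{du^2}\tanh(u/2)=\frac{\tanh(u/2)}{2\cosh^2(u/2)}\ge c\min(u,1)\,\mathrm e^{-u}.$$
Each $g_s$ is odd, with second and third derivatives bounded uniformly in $s$. So $|g_s''(u)|\le C\min(u,1)$. Moreover $g_s''(u)=0$ for $u\ge s+3$. Summing the geometric series,
$$\Big|\sum_s\alpha_sg_s''(u)\Big|\le C\eta\min(u,1)\,\mathrm e^{-u},$$
and the claim holds for small enough $\eta$.

Since $r(0)=0$ and $r'(u)\to0$ as $u\to\infty$, we have, for $u\ge0$,
$$r(u)=\int_0^\infty\min(u,a)\,(-r''(a))\,da=\int_0^\infty\mathrm{clip}(u/a)\,\nu(da),\qquad\nu(da)=-a\,r''(a)\,da .$$
By oddness, the representation through $\nu$ holds for all $u$. The measure $\nu$ is nonnegative. Letting $u\to\infty$ shows that its mass is $1-\sum_s\alpha_s$, exactly the probability not yet assigned.

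Let the remaining judges use the grid ranking of $\theta$, with a mesh drawn proportionally to $\nu$. Then $\mathbb E[2X_e-1]=\tanh(t_e/2)$ on every edge, as required. □

### 6.3. Combining the scales

*Proof of Theorem 3.* Fix $A\in\mathcal A$ and put $\kappa_s=\max_{y\in\mathcal K}\|A\Psi_sy\|_Q^2$. Applying Lemma 10 to the maximizers gives $P\in\mathcal P_{\rm rank}(w)$ with
$$\rho(A,\Sigma_P)\ge c\sum_s\mathrm e^s\kappa_s.\tag{12}$$

Take an optimal embedding in Eq. (3), and let $f_i$ be the inner product of $x_i$ with a common standard Gaussian vector. Then $\mathbb E\|f\|_Q^2=U$ and $\Pi f=\sum_sA\Psi_sM^Tf$. Hence
$$U\le(S+1)\sum_s\mathbb E\|A\Psi_sM^Tf\|_Q^2.\tag{13}$$
On the edges with $\psi_s(t_e)\ne0$, the entries of $M^Tf$ are centered Gaussians of variance at most $v_e\le4\mathrm e^{s+1}$. We bound the $s$-th term of Eq. (13) in two ways.

First, let $Z$ be the largest absolute value of these entries. The Gaussian maximal inequality gives $\mathbb EZ^2\le C\mathrm e^s\log2n$. Whenever $\Psi_sM^Tf$ is nonzero, it equals $Z\,\Psi_s\,\mathrm{clip}(M^Tf/Z)$. By Lemma 9(a), the term is at most $C\mathrm e^s\kappa_s\log2n$.

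Second, Eq. (9) and Lemma 9(b) bound the term by $C\mathrm e^s\kappa_s(d_{\max}+1)^2$.

Combining these bounds with Eq. (12) and Eq. (13),
$$\rho(A,\Sigma_P)\ge\frac{c\,U}{(S+1)\min(\log2n,\ d_{\max}^2)}.$$
Lemma 8 completes the proof. □

## 7. Proof of Theorem 4

On the complete graph, the share of wins of each item is a bounded statistic. We will imitate this statistic on a graph with large unfolding variance, using edge weights of both signs. The imitation is accurate on rankings.

We use the finite propagation speed of the wave equation (see Cheeger et al., 1982). If $\Delta$ is the Laplacian of a flat torus, and the supports of $f,g\in L^2$ are at distance greater than $|u|$, then $\langle f,\cos(u\sqrt{-\Delta})g\rangle=0$.

### 7.1. The graph and its weights

Let $d\ge2$, $q=\lceil\sqrt d\rceil$ and $n=q^d$. Put $\ell=\lceil\log_2n\rceil$ and $r=\lceil\log_2\ell\rceil$. Divide the torus $(\mathbb R/2\pi\mathbb Z)^d$ into $n$ equal cubes, each of diameter at most $2\pi$. The cubes are the items, and two of them are adjacent when their distance is at most $2r$. This graph is connected.

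Map the cube with center $(a_1,\dots,a_d)$ to
$$\frac1{r+\pi}(\cos a_1,\sin a_1,\dots,\cos a_d,\sin a_d).$$
Centers of adjacent cubes are within distance $2r+2\pi$, so every edge has length at most $2$ in this embedding. The image points have mean zero. Since $\log n=\Theta(d\log d)$ and $r=O(\log d)$, at $w=\mathbf 1$ we obtain
$$U\ge\frac d{(r+\pi)^2}=\Omega\left(\frac{\log n}{(\log\log n)^3}\right).$$

**Lemma 11.** *There is a symmetric matrix $H$ with $H\mathbf 1=\mathbf 1$ and $\|H-\mathbf 1\mathbf 1^T/n\|_2\le1/\ell$, whose off-diagonal entries vanish on nonadjacent pairs.*

*Proof.* Let $Z$ be a sum of $r$ independent variables uniform on $[-2,2]$, and let $\mathcal H=\mathbb E\cos(Z\sqrt{-\Delta})$. This operator fixes the constants. It multiplies the Fourier mode of frequency $\omega\in\mathbb Z^d\setminus\{0\}$ by
$$\left(\frac{\sin(2\|\omega\|_2)}{2\|\omega\|_2}\right)^r,$$
which is at most $2^{-r}\le1/\ell$ in absolute value.

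Let $\chi_i$ be the indicator of cube $i$, normalized in $L^2$, and put $H_{ij}=\langle\chi_i,\mathcal H\chi_j\rangle$. The $\chi_i$ are orthonormal and their span contains the constants, which gives the first two properties. The third follows from finite propagation speed, since $|Z|\le2r$. □

### 7.2. The estimator

The next lemma is the only step that uses transitivity. Its proof is the dyadic argument for triangular truncation (Kwapień & Pełczyński, 1970).

**Lemma 12.** *Given a ranking, let $B_{ij}=H_{ij}$ if $i$ is above $j$, let $B_{ij}=-H_{ij}$ if $i$ is below $j$, and let $B_{ii}=0$. Then $\|B\|_2\le2$.*

*Proof.* Write $H=\mathbf 1\mathbf 1^T/n+H'$. The first summand contributes a matrix with entries bounded by $1/n$, whose norm is at most $1$.

For the second, write each item's position with $\ell$ binary digits, and group the pairs by the first digit in which they differ. Each of the $\ell$ groups contributes a block diagonal matrix, with one block for each common prefix. Every block has the form $\begin{pmatrix}0&R\\-R^T&0\end{pmatrix}$, where $\pm R$ is a submatrix of $H'$. So each group contributes norm at most $\|H'\|_2\le1/\ell$. □

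*Proof of Theorem 4.* Let $D_H$ be the diagonal matrix with entry $H_{ij}$ for edge $(i,j)$. Lemma 11 gives $MD_HM^T=I-H$, whose eigenvalues on $\mathbf 1^\perp$ are at least $1/2$. Hence
$$A=(I-H)^\dagger MD_H\in\mathcal A,$$
and we take $\log\hat W=AY$.

Let $y$ be the sign vector of a ranking, let $B$ be as in Lemma 12, and let $D=\mathrm{diag}(w)$. Since $v_{(i,j)}=2+w_i/w_j+w_j/w_i$,
$$MD_HVy=(2B+DBD^{-1}+D^{-1}BD)\mathbf 1 .$$
This vector has norm at most $8b\sqrt n$, so $\|AVy\|_2\le16b\sqrt n$. Also $Q\preceq(b^2/n)I$. For any law $P$ supported on rankings, bounding the variance by the second moment gives
$$\rho(A,\Sigma_P)\le\frac14\,\mathbb E\|AV(2X-1)\|_Q^2\le64b^4 .$$
Lemma 7 completes the proof. □

## 8. Proof of Theorem 5

At $w=\mathbf 1$ we have $V=4I$, $Q=\Pi/n$ and $A_0=L^\dagger M$, where $L=MM^T$. By Lemma 7, it suffices to estimate $\rho(A_0,\Sigma_P)$.

### 8.1. The upper bound

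We bound the $\ell_1$ norm of an electrical flow. The layering argument is analogous to the one for unit-capacity flows in (Even & Tarjan, 1975).

**Lemma 13.** *Let $f$ be the unit current from $i$ to $j\ne i$ when all edges have unit resistance, and let $R_{ij}$ be the effective resistance. Then $\|f\|_1\le3n^{2/3}R_{ij}^{1/3}$.*

*Proof.* Sort the vertices by potential and cut the list into consecutive blocks of size $s=\lceil(n/R_{ij})^{1/3}\rceil$, the last possibly smaller. Since $R_{ij}<n$, we have $s\le2(n/R_{ij})^{1/3}$.

There are fewer than $n/s$ cuts. Current crosses each cut in one direction only, with total at most $1$. So the edges between blocks carry at most $n/s$ in total.

A block contains at most $s^2/2$ edges, each carrying at most the range of the potential on that block. These ranges sum to at most $R_{ij}$. Thus $\|f\|_1\le n/s+s^2R_{ij}/2$, which gives the claim. □

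The difference $(A_0VX)_i-(A_0VX)_j$ equals $f^TVX$, whose variance is at most $4\|f\|_1^2$ under any law. Let $R_{\rm avg}=n^{-2}\sum_{i,j}R_{ij}$. By Eq. (2), Lemma 13 and the inequality $R^{2/3}\le1+R$,
$$\rho(A_0,\Sigma_P)\le18n^{4/3}(1+R_{\rm avg})\le27n^{4/3}U .$$
The last step uses $U\ge1$ and $U\ge T=2R_{\rm avg}$. This proves the first claim.

### 8.2. The example

We take a long, thick path and add shortcuts. The shortcuts make the diameter small while adding little conductance.

**The graph.** Let $s$ be a large power of two, and let $\ell=s^2=2^m$. Take layers $0,\dots,\ell$ of $s$ vertices each, and join consecutive layers completely. This gives $\ell^2$ *regular* edges on $n=s(\ell+1)$ vertices, so $\ell^2=\Theta(n^{4/3})$. Choose one representative in each layer.

Define $a_0=0$ and $a_{j+1}=\min(m,\lfloor3a_j/2\rfloor+1)$, stopping when $m$ is reached. Let $I_j$ be the set of multiples of $\ell2^{-a_j}$ in $\{0,\dots,\ell\}$. Join the representatives of layers $0$ and $\ell$. For each index in $I_{j+1}\setminus I_j$, join its representative to that of the largest smaller index in $I_j$, unless they are already adjacent.

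There are at most $\ell$ shortcuts. Call the difference between the layer indices of an edge its span. The squared spans of the shortcuts sum to at most
$$\ell^2\Big(1+\sum_j2^{a_{j+1}-2a_j}\Big)\le\ell^2\Big(1+2\sum_{j\ge0}2^{-j/2}\Big)\le8\ell^2.\tag{14}$$

There are $O(\log m)$ sets $I_j$, the last of which contains every index, and every vertex is adjacent to a representative. So the diameter is $O(\log\log n)$. By Eq. (3), $U=O((\log\log n)^2)$.

**The judges.** Orient every edge from the higher layer to the lower one. A ranking by layers then has the all-ones sign vector $y$. Let $P$ choose this ranking or its reverse with equal probability. Then $P\in\mathcal P_{\rm rank}(\mathbf 1)$ and
$$\rho(A_0,\Sigma_P)=4\|h\|_Q^2,\qquad h=L^\dagger My .$$

The vector $u=M^Th$ is the orthogonal projection of $y$ onto the range of $M^T$. Let $g_i$ be the layer index of vertex $i$. Then $y^TM^Tg\ge\ell^2$, while Eq. (14) gives $\|M^Tg\|_2^2\le9\ell^2$. Therefore
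$$\ell^2/9\le\|u\|_2^2=y^Tu\le\|y\|_2^2\le2\ell^2 .$$

Let $\bar h_j$ be the mean of $h$ on layer $j$. The sum of $u$ over the regular edges between layers $j$ and $j+1$ is $\ell(\bar h_{j+1}-\bar h_j)$. By Cauchy-Schwarz, the shortcuts contribute at most $\sqrt2\,\ell^{3/2}$ to $y^Tu$. Hence $\bar h_\ell-\bar h_0\ge\ell/10$ for large $\ell$.

Cauchy-Schwarz over the regular edges between layers $j$ and $j'$ also gives
$$|\bar h_j-\bar h_{j'}|\le\sqrt{2\ell\,|j-j'|}.$$
It follows that the means of $h$ on the first and on the last $\lfloor\ell/1800\rfloor$ layers differ by at least $\ell/30$. Each of these two sets contains a constant fraction of the vertices. By Eq. (2), $\|h\|_Q^2=\Omega(\ell^2)=\Omega(n^{4/3})$, which completes the proof of Theorem 5. □
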